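# Spectral Kernel Design on Log-concave Clusters: Polynomially Many Labels Given Unlimited Unlabeled Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study graph-based semi-supervised learning when the input distribution on $\mathbb R^d$ is a mixture of $p$ log-concave clusters, each with Poincaré constant at most one. The clusters may overlap, and their positions are arbitrary. We analyze a spectral design that deletes a small fraction of the nodes of a Gaussian data graph and raises the weight matrix to a power. In the limit of infinitely many unlabeled points, and for any convex 1-Lipschitz loss, $p(d/\epsilon)^{O(1/\epsilon^2)}$ labels bring it within $\epsilon$ of every 1-Lipschitz predictor with values in $[-1,1]$. The unlabeled data are essential: already for two clusters, every method needs $2^{\Omega(d^{1/10})}$ points in total. The analysis rests on a new estimate for log-concave measures: from a typical starting point, the random walk on the limiting graph of a cluster has bounded $L^2$ density after time $O(\log d)$. No logarithmic Sobolev inequality is assumed. Combined with the recent Kannan–Lovász–Simonovits theorem and a lower bound of Bizeul and Klartag, this shows that the Lipschitz class has metric entropy $d^{\Theta(1/\epsilon^2)}$ under every isotropic log-concave measure, for large $d$ and for $\epsilon$ between a small negative power of $d$ and a small constant.**

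***Index Terms*—Graph-based semi-supervised learning, Kernel design, Log-concave measures, Metric entropy**

## I. Introduction

Spectral methods for semi-supervised learning build a graph on the data and favor predictors that lie near its leading eigenvectors [1], [2], [3]. Johnson and Zhang [4] interpreted these methods as supervised learning with a kernel designed from unlabeled data. Their learning bound is small when the designed kernel has small trace and the target has small norm. They explained how this can happen in a model of clusters corrupted by high-dimensional noise. That analysis concerns the linear kernel, and they left nonlinear kernels for further study.

For nonlinear targets the obstacle is dimension. Graph Laplacian estimators attain the classical nonparametric rates [5], which call for a number of labels exponential in the dimension of the data. Noise makes this dimension large. Proofs that unlabeled data help have typically relied on a low-dimensional manifold or on gaps in the density [6], [7].

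The goal of this paper is to show that spectral kernel design overcomes this obstacle for every log-concave noise distribution of bounded variance. Theorem 3.1 and Corollary 3.1 treat arbitrary mixtures of log-concave clusters, in the limit of infinitely many unlabeled points that was also studied in [4]. At any fixed accuracy, a number of labels polynomial in $d$ and linear in the number of clusters suffices to compete with all bounded 1-Lipschitz predictors. Theorem 6.1 shows that a supervised method needs $2^{\Omega(d^{1/10})}$ labels for the same task. It also shows that polynomially many unlabeled points cannot suffice in this model. Our upper bound therefore concerns labels, and we make no claim of computational efficiency.

The closest earlier work is by Bizeul and Klartag [8]. They proved that Lipschitz functions have metric entropy at least $d^{\Omega(1/\epsilon^2)}$ under every isotropic log-concave measure. Their matching upper bounds require that polynomials approximate Lipschitz functions at the Gaussian rate. This property has since been announced for strongly log-concave measures (see [9, Appendix A]), whose Laplacian eigenvalues can also be compared with the Gaussian ones [10]. It fails, however, for the two-sided exponential distribution. Corollary 4.1 gives the matching upper bound for all isotropic log-concave measures, using the spectrum of the graph in place of polynomials.

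The main step is Theorem 4.1, a bound on the return probabilities of the random walk on the limiting graph. This walk is known in the sampling literature as the proximal sampler [11], [12]. After one step its density is exponentially large in $d$, so the usual spectral gap argument needs time of order $d$ to bring it down. A logarithmic Sobolev inequality would reduce this time to $\log d$, but log-concave measures need not satisfy one. We obtain $\log d$ for typical starting points by following a Fisher information *matrix* along the walk and showing that its Hilbert–Schmidt norm contracts.

Section II recalls the learning bound of [4]. Section III describes the model, the algorithm and the main learning theorem. Section IV contains the spectral analysis of one cluster and its consequences. Section V proves the learning theorem, and Section VI proves the lower bound. Two technical arguments are given in the Appendix.

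## II. Kernel Learning on Graphs

Let $(X_i,Y_i)$, $i=1,\dots,m$, be independent copies of $(X,Y)$, with $X\in\mathbb R^d$. The learner sees all the inputs. It sees the labels on a set $J$ of $n<m$ indices, drawn uniformly and independently of the data. The loss $L(u,y)\ge0$ is convex and $\gamma$-Lipschitz in $u$, and $\mathbf E L(0,Y)<\infty$.

Given a positive semi-definite $m\times m$ matrix $\bar K$, define

$$\hat f=\arg\min_{g\in\mathbb R^m}\Big[\frac1n\sum_{i\in J}L(g_i,Y_i)+\lambda\, g^T\bar K^{-1}g\Big].\tag{1}$$

The inverse is taken on the range of $\bar K$, and the penalty is infinite off that range. The quantity of interest is

$$\mathrm{err}_{n,m}=\mathbf E\,\frac1{m-n}\sum_{i\notin J}L(\hat f_i,Y_i).$$

*Theorem 2.1 (Johnson and Zhang [4, Theorem 5.1]):* Fix the data and a matrix $\bar K$ that does not depend on $J$. For every $g\in\mathbb R^m$,

$$\mathbf E_J\frac1{m-n}\sum_{i\notin J}L(\hat f_i,Y_i)\le\frac1m\sum_{i=1}^mL(g_i,Y_i)+\lambda\, g^T\bar K^{-1}g+\frac{\gamma^2\,\mathrm{tr}\,\bar K}{2\lambda nm}.$$

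We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\preceq$ for the semi-definite order. The density of $N(0,sI)$ is $\varphi_s$, and $G$ is an independent standard Gaussian vector. The letters $c,C,C_1,\dots$ denote positive universal constants.

## III. Spectral Kernel Design for Log-concave Clusters

### A. Input model

*Definition 3.1:* A *cluster* is a probability measure $P$ on $\mathbb R^d$ with a log-concave density, such that $\mathrm{Var}_P(g)\le\mathbf E_P|\nabla g|^2$ for all locally Lipschitz $g$.

The inequality says that the Poincaré constant is at most one, and it only fixes the unit of length. Indeed, the recently proved Kannan–Lovász–Simonovits (KLS) theorem [13, Theorem 1.1], [14] states that the Poincaré constant of a log-concave measure is at most a universal constant times the largest eigenvalue of its covariance. Thus every log-concave density with covariance at most $cI$ is a cluster. We use the KLS theorem only for this translation.

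We assume that $X$ has distribution $\sum_{\ell=1}^p\pi_\ell P_\ell$, where the $P_\ell$ are clusters and $\pi_\ell>0$. As in [4, Section VI], an input is a center plus noise that has bounded variance in each direction but may have large norm. There is no restriction on the centers, the weights or the overlaps.

### B. The graph and the algorithm

Fix a bandwidth $s>0$, and put

$$W_{ij}=\int\frac{\varphi_s(z-X_i)\,\varphi_s(z-X_j)}{\sum_{l=1}^m\varphi_s(z-X_l)}\,dz.\tag{2}$$

This is a Gaussian kernel, normalized at the intermediate point $z$. It describes a walk that adds noise to a node and then resamples the node given the noisy point, as in the augmentation graphs of [15]. The matrix $W$ is symmetric, positive semi-definite and doubly stochastic. For a set $V$ of nodes, let $W_V$ be $W$ with the rows and columns outside $V$ set to zero.

> **Input:** points $X_1,\dots,X_m$; labels $Y_i$ for $i\in J$; parameters $s,N,\lambda$
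>
> **Output:** predictions $\hat f_1,\dots,\hat f_m$
>
> 1. Form $W$ by (2), and set $V=\{1,\dots,m\}$.
> 2. Repeat $\lfloor sm\rfloor$ times: draw $i\in V$ with probability proportional to $(W_V^N)_{ii}$, and delete it from $V$.
> 3. Set $\bar K=m\,W_V^N/\mathrm{tr}(W_V^N)$.
> 4. Return the solution of (1).

Fig. 1. Spectral kernel design with node deletion

Step 3 of Figure 1 is the power design studied in [3], [4]. Step 2 adapts the filtering idea of robust statistics [16]. It removes nodes to which the walk returns unusually often.

We measure the smoothness of a function $f$ on $\mathbb R^d$ by

$$\mathcal E_s(f)=\frac1s\inf_u\mathbf E\big(f(X)-u(X+\sqrt s\,G)\big)^2,\tag{3}$$

where $u$ ranges over measurable functions. This is the population version of the graph Laplacian penalty. For a single cluster, $\mathcal E_s(f)\le\mathbf E|\nabla f(X)|^2$, by property (a) in Section IV-A.

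*Theorem 3.1:* Let the distribution of $X$ be a mixture of $p$ clusters. Let $\Gamma\ge1$, $0<\epsilon\le1/2$ and $0<s\le\epsilon^2/\Gamma$. Put $R=p\,(d/s)^{C_2\Gamma/\epsilon^2}$, and run Figure 1 with

$$N=\lceil C_1s^{-1}\log(d/s)\rceil,\qquad\lambda=\gamma/\sqrt{2Rn}.$$

Then every measurable $f:\mathbb R^d\to[-1,1]$ with $\mathcal E_s(f)\le\Gamma$ satisfies

$$\limsup_{m\to\infty}\mathrm{err}_{n,m}\le\mathbf E L(f(X),Y)+3\gamma\epsilon+\gamma\sqrt{2R/n}.$$

The proof is in Section V. No assumption is made on how $Y$ depends on $X$.

*Corollary 3.1:* Let the distribution of $X$ be a mixture of $p$ clusters, let $\beta\ge1$, and let $0<\epsilon\le1/2$. Use the parameters of Theorem 3.1 with $\Gamma=4\beta^2$ and $s=\epsilon^2/(4\beta^2d^3)$. If

$$n\ge p\,(\beta d/\epsilon)^{C\beta^2/\epsilon^2},$$

then every $\beta$-Lipschitz $f:\mathbb R^d\to[-1,1]$ satisfies

$$\limsup_{m\to\infty}\mathrm{err}_{n,m}\le\mathbf E L(f(X),Y)+5\gamma\epsilon.$$

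*Proof:* Let $r=\epsilon^2/(\beta^2d)$ and $f_1=f*\varphi_r$. Then $|f_1|\le1$, $|f-f_1|\le\epsilon$ and $|\nabla f_1|\le\beta$. The operator norm of $\nabla^2f_1$ is at most $\beta/\sqrt r$. Take $u=f_1$ in (3). Taylor's formula and $\mathbf E|G|^4\le3d^2$ give

$$\mathcal E_s(f_1)\le2\beta^2+\frac{3\beta^2sd^2}{2r}\le4\beta^2.$$

Apply Theorem 3.1 to $f_1$. Since $d/s\le(\beta d/\epsilon)^4$, the hypothesis gives $n\ge2R/\epsilon^2$ when $C$ is large. ■

## IV. Spectral Analysis

Throughout this section, $P$ is a single cluster and $0<s\le1$.

### A. The limiting kernel

Let $p_r=P*\varphi_r$. The conditional law of $X\sim P$ given $X+\sqrt r\,G=z$ is

$$\nu_{r,z}(dx)=\varphi_r(z-x)P(dx)/p_r(z).$$

Define

$$Au(x)=\mathbf E\,u(x+\sqrt s\,G),\qquad B_rg(z)=\int g\,d\nu_{r,z},\qquad T=AB_s.$$

The maps $A:L^2(p_s)\to L^2(P)$ and $B_s$ are adjoint. Hence $T$ is a self-adjoint Markov operator on $L^2(P)$, with $0\preceq T\preceq I$. Its kernel with respect to $P$ is

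$$k_1(x,x')=\int\frac{\varphi_s(z-x)\varphi_s(z-x')}{p_s(z)}\,dz,$$

which is the population form of $mW$. Let $k_N$ be the kernel of $T^N$.

*Theorem 4.1:* Let $P$ be a cluster, $0<s\le1$ and $0<\delta<1$. If $Ns\ge306\log(4d/\delta)$, then

$$P\{x:k_N(x,x)\le16\}\ge1-\delta.$$

The order $\log d$ cannot be improved. For the standard Gaussian, the coordinates are eigenfunctions of $T$ with eigenvalue $1/(1+s)$, so $k_N(x,x)\ge|x|^2(1+s)^{-N}$.

The exceptional set is also needed. Far out in an exponential tail on the line, the walk approaches a Gaussian random walk with constant drift. Its return density with respect to Lebesgue measure stays bounded below there, so $\int k_N(x,x)\,P(dx)=\infty$ for every $N$.

The measure $\nu_{r,z}$ is $1/r$-strongly log-concave. We use three known consequences.

* **(a)** $\mathrm{Var}_{\nu_{r,z}}(g)\le r\int|\nabla g|^2d\nu_{r,z}$. In particular, $\mathrm{Cov}(\nu_{r,z})\preceq rI$.
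* **(b)** If $\psi$ is 1-Lipschitz and $t\in\mathbb R$, then $B_re^{t\psi}\le\exp(tB_r\psi+t^2r/2)$.
* **(c)** There is a coupling $(\xi,\xi')$ of $\nu_{r,z}$ and $\nu_{r,z'}$ with $|\xi-\xi'|\le|z-z'|$ almost surely.

For (a) and (b), see [17, Chapters 4 and 5]. For (c), see [18], or run the Langevin diffusions of the two measures from a common point with the same Brownian motion. Their distance $\Delta$ obeys $\dot\Delta\le(|z-z'|-\Delta)/r$, so it never exceeds $|z-z'|$. Nonsmooth densities follow by weak approximation.

The first inequality below is a discrete form of Wang's Harnack inequality [19]. Its proof uses the shifting argument of [20].

*Lemma 4.1:* For $j\ge1$, measurable $g\ge0$, 1-Lipschitz $\psi$, $t\in\mathbb R$ and all $x,x'$,

$$(T^jg(x))^2\le T^j(g^2)(x')\,\exp\Big(\frac{|x-x'|^2}{js}\Big),\tag{4}$$

$$T^je^{t\psi}\le\exp(t\,T^j\psi+t^2js).\tag{5}$$

*Proof:* Put $\Delta=|x-x'|$ and $x_1=x+(x'-x)/j$. The likelihood ratio of $N(x,sI)$ to $N(x_1,sI)$ has second moment $e^{\Delta^2/(j^2s)}$. The Cauchy–Schwarz and Jensen inequalities give

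$$(T^jg(x))^2\le e^{\Delta^2/(j^2s)}\,\mathbf E\,B_s\big[(T^{j-1}g)^2\big](x_1+\sqrt s\,G).$$

For $j=1$ this is (4). For $j>1$, use (c) to couple the conditional laws at $x_1+\sqrt s\,G$ and $x'+\sqrt s\,G$ within distance $\Delta(j-1)/j$. By induction, the expectation is at most $e^{\Delta^2(j-1)/(j^2s)}T^j(g^2)(x')$. This proves (4).

By (c), $B_s$ preserves the class of 1-Lipschitz functions, and so does $A$. Both operators satisfy the bound in (b) with $r=s$. Applying that bound $2j$ times proves (5). ■

### B. Decay of the Fisher information matrix

Write $\mathbf E_r$ for expectation under $p_r$, where $0<r\le1$. Poincaré constants are subadditive under convolution, so $p_r$ has Poincaré constant at most 2. By (a),

$$H_r(z):=-\nabla^2\log p_r(z)=I/r-\mathrm{Cov}(\nu_{r,z})/r^2$$

lies between $0$ and $I/r$. It may be close to zero in many directions. The next lemma, in the spirit of Helffer and Sjöstrand [21], shows that a slowly varying vector field cannot stay in those directions.

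*Lemma 4.2:* If $v:\mathbb R^d\to\mathbb R^d$ is smooth and bounded, with bounded derivatives, then

$$\mathbf E_r|v|^2\le4\,\mathbf E_r\big(\|\nabla v\|^2+v^TH_rv\big).$$

*Proof:* Let $Q$ be the expectation on the right, and let $D=-\mathrm{div}\,v-v^T\nabla\log p_r$. Integration by parts gives $\mathbf E_r[Dh]=\mathbf E_r[v^T\nabla h]$. Taking $h=D$ and integrating by parts once more, we get

$$\mathbf E_rD^2=\mathbf E_r\Big[\sum_{i,l}\partial_iv_l\,\partial_lv_i+v^TH_rv\Big]\le Q.$$

Next take $h$ to be a centered linear function whose gradient is a unit vector $w$. Its variance is at most 2, so $(w^T\mathbf E_rv)^2\le2Q$. Hence $|\mathbf E_rv|^2\le2Q$. The Poincaré inequality gives $\mathbf E_r|v-\mathbf E_rv|^2\le2Q$. Add the two bounds. ■

A *soft partition* is a finite family $g=(g_\alpha)$ of measurable functions with $\sum_\alpha g_\alpha=1$ and $\inf g_\alpha>0$ for each $\alpha$. Call it *regular* if its members are smooth, with bounded derivatives of every order. Applied to each member, $T$ maps any soft partition to a regular one. The Fisher information matrix of a regular soft partition is

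$$F_g(x)=\sum_\alpha\frac{\nabla g_\alpha(x)\nabla g_\alpha(x)^T}{g_\alpha(x)}.$$

*Lemma 4.3:* Every regular soft partition $g$ satisfies

$$\mathbf E_P\|F_{Tg}\|^2\le e^{-s/4}\,\mathbf E_P\|F_g\|^2.$$

*Proof:* We follow $B_rg$ as $r$ increases from $0$ to $s$. This evolution was studied by Klartag and Putterman [22]. Appendix A justifies the differentiations and integrations by parts below. It also proves the initial condition

$$\limsup_{r\downarrow0}\mathbf E_r\|F_{B_rg}\|^2\le\mathbf E_P\|F_g\|^2.\tag{6}$$

Let

$$\square=\partial_r-\tfrac12\Delta-(\nabla\log p_r)^T\nabla,$$

where $\Delta$ now denotes the Euclidean Laplacian. Fix $\alpha$, and put $u=B_rg_\alpha$ and $v=\nabla u$. Both $p_r$ and $up_r$ solve the heat equation. Therefore $\square u=0$ and $\square v=-H_rv$. The chain rule gives

$$\square\frac{vv^T}{u}=-H_r\frac{vv^T}{u}-\frac{vv^T}{u}H_r-\frac1u\sum_iw_iw_i^T,\qquad w_i=\partial_iv-\frac{\partial_iu}{u}\,v.$$

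Sum over $\alpha$ and write $F=F_{B_rg}$. Then $\square F\preceq-H_rF-FH_r$. Since $F\succeq0$,

$$\square\|F\|^2=2\,\mathrm{tr}(F\,\square F)-\|\nabla F\|^2\le-4\,\mathrm{tr}(FH_rF)-\|\nabla F\|^2.$$

For a function $h(r,z)$, integration by parts shows that

$$\frac d{dr}\mathbf E_rh=\mathbf E_r\big(\partial_rh+\tfrac12\Delta h\big)=\mathbf E_r\square h.$$

Apply this to $h=\|F\|^2$, and apply Lemma 4.2 to each column of $F$. The result is

$$\frac d{dr}\mathbf E_r\|F\|^2\le-\frac14\mathbf E_r\|F\|^2.$$

Together with (6), this gives $\mathbf E_s\|F_{B_sg}\|^2\le e^{-s/4}\mathbf E_P\|F_g\|^2$.

It remains to apply $A$, which commutes with $\nabla$. By the Cauchy–Schwarz inequality, $0\preceq F_{Tg}\preceq A(F_{B_sg})$. The Hilbert–Schmidt norm is monotone on positive semi-definite matrices. Jensen's inequality therefore gives $\mathbf E_P\|F_{Tg}\|^2\le\mathbf E_s\|F_{B_sg}\|^2$. ■

*Lemma 4.4:* If $js\ge1$, then

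$$\iint|k_j(x,x')-1|\,P(dx)P(dx')\le2\sqrt d\,e^{-js/16}.$$

*Proof:* Let $g$ be a soft partition, $j_0=\lceil1/s\rceil$ and $h=T^{j_0}g$. Fix $x,x'$, and put $c_\alpha=h_\alpha(x)/h_\alpha(x')$. Apply (4) to $\sum_\alpha c_\alpha g_\alpha$, whose square is at most $\sum_\alpha c_\alpha^2g_\alpha$. Since $j_0s\ge1$, we obtain

$$1+\sum_\alpha\frac{(h_\alpha(x)-h_\alpha(x'))^2}{h_\alpha(x')}=\sum_\alpha\frac{h_\alpha(x)^2}{h_\alpha(x')}\le e^{|x-x'|^2}.$$

Letting $x\to x'$ gives $F_h\preceq I$, and so $\|F_h\|^2\le d$.

Now put $q=T^jg=T^{j-j_0}h$. By Lemma 4.3 and $j_0s\le2$,

$$\mathbf E_P\,\mathrm{tr}F_q\le\sqrt d\,\big(\mathbf E_P\|F_q\|^2\big)^{1/2}\le d\,e^{-(js-2)/8}.$$

The Poincaré inequality gives $\sum_\alpha\mathrm{Var}_P(\sqrt{q_\alpha})\le\frac14\mathbf E_P\,\mathrm{tr}F_q$. Let $X,X'$ be independent with law $P$. Factoring differences of squares and using the Cauchy–Schwarz inequality, we find

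$$\sum_\alpha\mathbf E|q_\alpha(X)-q_\alpha(X')|\le2\Big(2\sum_\alpha\mathrm{Var}_P(\sqrt{q_\alpha})\Big)^{1/2}\le2\sqrt d\,e^{-js/16}.$$

Since $\mathbf E_Pq_\alpha=\mathbf E_Pg_\alpha$, the same bound holds for $\sum_\alpha\mathbf E_P|T^jg_\alpha-\mathbf E_Pg_\alpha|$.

The bound does not depend on $g$. By uniform approximation it holds for the indicators of any finite Borel partition. Take an increasing sequence of partitions that generates the Borel sets. The lemma follows from martingale convergence in the variable $x'$. ■

### C. From total variation to return probabilities

*Proof of Theorem 4.1:* Let $j=\lceil16s^{-1}\log(4d/\delta)\rceil$, so that $18j\le N$. By Lemma 4.4 and Markov's inequality, the set

$$S=\Big\{x:\int|k_j(x,x')-1|\,P(dx')\le\tfrac12\Big\}$$

has $P(S)\ge1-\delta$. Fix $x\in S$, and let $\mu=k_j(x,\cdot)P$. The measures $\mu$ and $P$ differ by at most $1/4$ on every Borel set.

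Take $g\ge0$ with $\mathbf E_Pg^2=1$. The set $\Omega=\{T^{8j}(g^2)\le4\}$ has $P(\Omega)\ge3/4$, and hence $\mu(\Omega)\ge1/2$. Let $\psi$ be the distance to $\Omega$, and let $\sigma^2=2js$. By (4),

$$T^{8j}g\le2\exp\big(\psi^2/(8\sigma^2)\big).\tag{7}$$

Let $a=\mathbf E_\mu\psi$. By (5), $\mathbf E_\mu e^{t(\psi-a)}\le e^{t^2\sigma^2/2}$ for all $t$. The lower tail bound gives $1/2\le\mu\{\psi=0\}\le e^{-a^2/(2\sigma^2)}$, so $e^{a^2/(4\sigma^2)}\le\sqrt2$. Averaging the moment bound over $t\sim N(0,1/(2\sigma^2))$ gives $\mathbf E_\mu e^{(\psi-a)^2/(4\sigma^2)}\le\sqrt2$. Since $\psi^2\le2a^2+2(\psi-a)^2$, inequality (7) yields

$$T^{9j}g(x)=\mathbf E_\mu T^{8j}g\le4.$$

By duality, $\kappa=k_{9j}(x,\cdot)$ has norm at most 4 in $L^2(P)$. Therefore

$$k_N(x,x)=\langle\kappa,T^{N-18j}\kappa\rangle\le16.\qquad■$$

### D. Entropy and the Laplacian

Let $\mathcal B$ be the set of 1-Lipschitz functions with $\mathbf E_Pf^2\le1$. Let $\mathcal H_P(\epsilon)$ be the logarithm of the largest size of a subset of $\mathcal B$ that is $\epsilon$-separated in $L^2(P)$.

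*Corollary 4.1:* For every cluster $P$ and $0<\epsilon<1$,

$$\log\mathcal H_P(\epsilon)\le C\epsilon^{-2}\log(2d/\epsilon).$$

Consequently, there are universal $\eta,\epsilon_0,d_0>0$ such that every isotropic log-concave $P$ satisfies

$$d^{\,c/\epsilon^2}\le\mathcal H_P(\epsilon)\le d^{\,C/\epsilon^2}\qquad\text{for }d\ge d_0,\quad d^{-\eta}<\epsilon\le\epsilon_0.$$

*Proof:* Take $s=\epsilon^2/256$ and $\delta=s^2$. Let $N$ be the smallest even integer allowed by Theorem 4.1, and put $S=\{x:k_N(x,x)\le16\}$. Let $\Pi$ be the spectral projection of $T$ onto $[1/e,1]$. Then

$$\|1_S\Pi\|^2\le e^N\|1_ST^{N/2}\|^2=e^N\int_Sk_N(x,x)\,P(dx)\le16e^N.$$

Hence $1_S\Pi$ is within $\sqrt s$, in operator norm, of an operator of rank $D\le16e^N/s$.

For $f\in\mathcal B$, property (a) gives $\langle f,(I-T)f\rangle\le s$. Thus $\mathbf E_P(f-\Pi f)^2\le2s$. The Poincaré inequality for $f^2$ gives $\mathbf E_Pf^4\le5$, so $\mathbf E_P[f^21_{S^c}]\le\sqrt5\,s$. Write

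$$f=1_{S^c}f+1_S(f-\Pi f)+1_S\Pi f.$$

It follows that all of $\mathcal B$ lies within $4\sqrt s=\epsilon/4$ of one subspace of dimension $D$. An $\epsilon$-separated subset projects to an $\epsilon/2$-separated subset of the unit ball of that subspace. Therefore $\mathcal H_P(\epsilon)\le D\log(1+4/\epsilon)$, which proves the first claim.

By the KLS theorem, an isotropic log-concave measure becomes a cluster after rescaling by a universal constant. This gives the upper bound in the second claim. The lower bound follows from [8, Theorem 1.5]. That theorem states that, for a universal $\eta<1/4$ and $d^{-\eta}<\epsilon<1$, the entropy is at least a universal constant times $\binom d{\lfloor c/\epsilon\rfloor^2}$. ■

Theorem 4.1 is uniform in $s$, so it also applies to the continuum Laplacian. Let $\mathcal L\succeq0$ be the operator on $L^2(P)$ obtained by closing the form $\mathbf E_P|\nabla f|^2$ from bounded Lipschitz functions. Let $\Pi_\Lambda$ be its spectral projection onto $[0,\Lambda]$. For an orthonormal basis $(e_i)$, put

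$$\Pi_\Lambda(x,x)=\sum_i(\Pi_\Lambda e_i(x))^2.$$

When the spectrum is discrete, this is the sum of squares of the normalized eigenfunctions with eigenvalue at most $\Lambda$.

*Corollary 4.2:* For every cluster $P$, $\Lambda\ge0$ and $0<\delta<1$,

$$P\big\{x:\Pi_\Lambda(x,x)\le16\,(4d/\delta)^{306\Lambda}\big\}\ge1-\delta.$$

The proof is in Appendix B.

## V. Generalization Analysis on Graphs

We return to a mixture of $p$ clusters. We first show that the graph contains a large subgraph with small trace. We then show that node deletion finds a comparable subgraph without knowing the clusters.

Let $\ell_i$ be the cluster that generated $X_i$. Suppose that $0<\delta<1/2$ and $Ns\ge306\log(4d/\delta)$. By Theorem 4.1, each $P_\ell$ has a bounded Borel set $S_\ell$, with $P_\ell(S_\ell)\ge1-2\delta$, on which its own kernel satisfies $k_N(x,x)\le16$. Put

$$V_0=\{i:X_i\in S_{\ell_i}\}.$$

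*Lemma 5.1:* Almost surely, $\limsup_{m\to\infty}\mathrm{tr}(W_{V_0}^N)\le16p$.

*Proof:* Write $\phi_i(z)=\varphi_s(z-X_i)$. For $a\in\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$a^TWa=\int\frac{(\sum_ia_i\phi_i)^2}{\sum_i\phi_i}\le\sum_{\ell=1}^p\int\frac{(\sum_{i:\ell_i=\ell}a_i\phi_i)^2}{\sum_{i:\ell_i=\ell}\phi_i}.$$

Thus $W$ is dominated by the block diagonal matrix whose blocks are the graphs (2) of the separate clusters. The domination survives restriction to $V_0$. By monotonicity of eigenvalues, it suffices to treat one cluster $P$, with set $S$.

The nonzero eigenvalues of $W_{V_0}$ are then those of the integral operator on $L^2(dz)$ with kernel

$$c_m(z,z')=\frac{\sum_{i\in V_0}\phi_i(z)\phi_i(z')}{\big(\sum_l\phi_l(z)\,\sum_l\phi_l(z')\big)^{1/2}}.$$

We have $c_m(z,z')^2\le M(z)M(z')$, where $M(z)=\sup_{x\in S}\varphi_s(z-x)$. The function $M$ is integrable because $S$ is bounded. By the strong law of large numbers, Fubini's theorem and dominated convergence, $c_m$ converges almost surely in Hilbert–Schmidt norm to

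$$c_\infty(z,z')=\frac{\int_S\varphi_s(z-x)\varphi_s(z'-x)\,P(dx)}{\sqrt{p_s(z)p_s(z')}}.$$

Since $N\ge2$, the traces of the $N$-th powers converge. The limit is

$$\int_{S^N}k_1(x_1,x_2)\cdots k_1(x_N,x_1)\,dP^{\otimes N}\le\int_Sk_N(x,x)\,P(dx)\le16.\qquad■$$

*Lemma 5.2:* Fix the graph, and suppose that $\mathrm{tr}(W_{V_0}^N)\le\tau$. After $r$ deletions in step 2 of Figure 1,

$$\Pr\{\mathrm{tr}(W_V^N)>2\tau\}\le2N(m-|V_0|)/r.$$

*Proof:* The trace of $W_V^N$ is the total weight of the closed walks of length $N$ in $V$. It cannot increase when a node is deleted.

Suppose that the trace exceeds $2\tau$ at some step. Walks that stay in $V_0$ have weight at most $\tau$, so at least half of the weight belongs to walks that visit $V\setminus V_0$. By cyclic symmetry,

$$N\sum_{i\in V\setminus V_0}(W_V^N)_{ii}\ge\tfrac12\,\mathrm{tr}(W_V^N).$$

The next deleted node therefore lies outside $V_0$ with probability at least $1/(2N)$.

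Let $\theta$ be the probability in the statement. Before each of the $r$ deletions, the trace exceeds $2\tau$ with probability at least $\theta$. So the expected number of deleted nodes outside $V_0$ is at least $r\theta/(2N)$. This number is at most $m-|V_0|$. ■

*Proof of Theorem 3.1:* Take $\delta=s^2/(4N)$. Since $d/s\ge4$,

$$\log(4d/\delta)\le\log(32C_1)+4\log(d/s).$$

Hence $Ns\ge306\log(4d/\delta)$ when $C_1$ is large enough. Also $\mathbf E(m-|V_0|)\le2\delta m$. Lemmas 5.1 and 5.2, with $\tau=17p$, show that the final set $V$ satisfies

$$\limsup_{m\to\infty}\Pr\{\mathrm{tr}(W_V^N)>34p\}\le4N\delta/s=s.\tag{8}$$

Identify $f$ with the vector $(f(X_i))_{i\le m}$. Minimizing pointwise in $z$ shows that

$$f^T(I-W)f=\min_u\sum_i\int\varphi_s(z-X_i)\,(f_i-u(z))^2\,dz.$$

By (3), the expectation of this quantity is at most $ms\Gamma$.

Let $f_V$ agree with $f$ on $V$ and vanish elsewhere. For any vector $a$, we have $a^T(I-W)a=\frac12\sum_{i,l}W_{il}(a_i-a_l)^2$. Since $|f_i|\le1$ and $W$ is doubly stochastic,

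$$f_V^T(I-W_V)f_V\le f^T(I-W)f+\sum_{i\in V,\ l\notin V}W_{il}f_i^2\le f^T(I-W)f+sm.$$

Put $\Lambda=\Gamma/\epsilon^2$. Let $\tilde g$ be the projection of $f_V$ onto the eigenvectors of $W_V$ with eigenvalue at least $e^{-s\Lambda}$. Using $(1-e^{-t})^{-1}\le1+1/t$, we obtain

$$\frac1m\mathbf E|f_V-\tilde g|^2\le\Big(1+\frac1{s\Lambda}\Big)\,2s\Gamma\le4\epsilon^2.\tag{9}$$

Set $g=\tilde g$ if $\mathrm{tr}(W_V^N)\le34p$, and $g=0$ otherwise. In both cases, for a suitable $C_2$,

$$g^T\bar K^{-1}g\le34p\,e^{Ns\Lambda}\le R.$$

The vector $\tilde g$ is supported on $V$, and at most $sm$ nodes are deleted. By (8) and (9),

$$\limsup_{m\to\infty}\frac1m\mathbf E|f-g|^2\le4\epsilon^2+2s\le6\epsilon^2.$$

Now apply Theorem 2.1, conditionally on the data and the deletions. Since $\mathrm{tr}\,\bar K=m$ and the loss is $\gamma$-Lipschitz,

$$\limsup_{m\to\infty}\mathrm{err}_{n,m}\le\mathbf E L(f(X),Y)+\sqrt6\,\gamma\epsilon+\lambda R+\frac{\gamma^2}{2\lambda n}.$$

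Substituting the value of $\lambda$ completes the proof. ■

## VI. The Need for Unlabeled Data

Corollary 3.1 has no supervised counterpart. The next theorem applies to every method, whether or not it uses a kernel.

*Theorem 6.1:* Let $d$ be sufficiently large, let $m\le2^{c\,d^{1/10}}$, and let $L(u,y)=|u-y|$. For every method and every $n<m$, there is a distribution of $(X,Y)$ with $Y=\pm1$ such that:

* the distribution of $X$ is a mixture of two clusters;
* some 1-Lipschitz $f:\mathbb R^d\to[-1,1]$ has $\mathbf E L(f(X),Y)\le0.1$;
* the expected average loss of the method on the unlabeled points is at least $0.9$.

A supervised method with $n$ examples is covered by taking $m=n+1$.

*Proof:* Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals 0 on $[0,1/2]$ and 1 on $[1,\infty)$. For an odd function $\xi:\{\pm1\}^b\to\{\pm1\}$, define

$$g_\xi(u)=\xi(\mathrm{sign}\,u)\prod_{i=1}^b\zeta(4b|u_i|),\qquad u\in\mathbb R^b.$$

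This function is smooth, odd and bounded by 1. For some $C_3\ge1$, its gradient has length at most $C_3b^{3/2}$, and its Hessian has operator norm at most $C_3b^3$. Under $N(0,I/2)$ it has mean zero. Its second moment is at least $1/2$, because the probability that some $|u_i|$ is below $1/(4b)$ is at most $1/(2\sqrt\pi)$.

Let $a=1/(4C_3b^3)$. For $y=\pm1$, the function $(1+ya\,g_\xi)\varphi_{1/2}$ is a probability density on $\mathbb R^b$. The Hessian of its negative logarithm is at least

$$\Big(2-\frac{aC_3b^3}{1-a}\Big)I\succeq I.$$

Take $b=\lfloor(d/(512C_3^4))^{1/10}\rfloor$ and $q=\lfloor d/b\rfloor$, so that $q\ge256C_3^4b^9$. Let $Y$ be a uniform sign. Given $Y=y$, let $X$ consist of $q$ independent blocks $X^{(1)},\dots,X^{(q)}$ with the density above. Any remaining coordinates are independent $N(0,1/2)$. Both conditional laws are 1-strongly log-concave, so both are clusters.

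Let $\sigma(x)=\sum_{l=1}^qg_\xi(x^{(l)})$, and let $f$ be $4\sigma/(qa)$ truncated to $[-1,1]$. The Lipschitz constant of $f$ is at most

$$\frac{4C_3b^{3/2}}{a\sqrt q}=\frac{16C_3^2b^{9/2}}{\sqrt q}\le1.$$

Given $Y$, the variable $Y\sigma(X)$ has mean at least $qa/2$ and variance at most $q$. Chebyshev's inequality gives

$$\Pr\{f(X)\ne Y\}\le16/(qa^2)\le b^{-3}.$$

So $f$ has expected loss at most $0.1$ when $d$ is large.

Now draw $\xi$ uniformly among odd functions. Fix an unlabeled point, and reveal all the other labels to the method. Define the *cell* of a block $u$ to be the pair $\{\mathrm{sign}\,u,-\mathrm{sign}\,u\}$. Because $g_\xi$ is odd, the cells of all the blocks are independent and uniform over $2^{b-1}$ values. With probability at least $1-mq^22^{1-b}$, the fixed point shares no cell with any other point.

On this event, negate $\xi$ on the cells of the fixed point. This operation preserves the prior and the likelihood of all the other points. It exchanges the likelihoods of the two possible labels of the fixed point. That label is therefore uniform given the data, and every prediction has conditional expected loss at least 1.

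For $m\le2^{b/2}$ and large $d$, the event has probability at least $0.9$. The expected loss, averaged over $\xi$, is thus at least $0.9$, and some $\xi$ attains this value. ■

## VII. Conclusion

We analyzed spectral kernel design with a nonlinear graph kernel, for inputs drawn from log-concave clusters. Given unlimited unlabeled data, a power of the graph kernel with a small fraction of the nodes deleted competes with all bounded 1-Lipschitz predictors. At any fixed accuracy it uses polynomially many labels, whereas every supervised method needs $2^{\Omega(d^{1/10})}$. The reason is that, at typical points, every log-concave cluster has only $d^{O(\Lambda)}$ effective eigenfunctions below a Laplacian eigenvalue $\Lambda$. The unlabeled data serve to locate them.

Our bounds are asymptotic in the number of unlabeled points, and Theorem 6.1 shows that this number must be superpolynomial for two or more clusters. The theorem does not apply to a single cluster. We do not know whether polynomially many points in total, or polynomial time, suffice in that case.

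## Appendix

### A. Regularity in Lemma 4.3

By (b), the centered moments of $\nu_{r,z}$ of order $k$ are at most $C_{d,k}\,r^{k/2}$, uniformly in $z$. Derivatives of $B_rg_\alpha$ in $z$ are powers of $1/r$ times joint cumulants of $g_\alpha(X)$ and $X$ under $\nu_{r,z}$. Derivatives of $H_r$ are likewise multiples of cumulants of $X$ of order at least three.

All of these are therefore bounded in $z$, uniformly for $r$ in a compact subset of $(0,s]$. Also $B_rg_\alpha\ge\inf g_\alpha>0$, so $F_{B_rg}$ and its spatial derivatives are bounded. The field $\nabla\log p_r$ grows at most linearly, and hence so does $\partial_rF_{B_rg}$. Since $p_r$ has exponentially decaying tails, the operations in Lemmas 4.2 and 4.3 are valid.

To prove (6), let $a=a_r(z)$ be the mean of $\nu_{r,z}$, and let $\Theta=\mathrm{Cov}(\nu_{r,z})/r$. By (a), $0\preceq\Theta\preceq I$. Taylor expansion of $g_\alpha$ at $a$ gives, uniformly in $z$,

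$$B_rg_\alpha(z)=g_\alpha(a)+O(r),$$

$$\nabla B_rg_\alpha(z)=\frac1r\mathrm{Cov}_{\nu_{r,z}}(X,g_\alpha(X))=\Theta\nabla g_\alpha(a)+O(\sqrt r).$$

The implied constants may depend on $d$ and $g$. Hence

$$\|F_{B_rg}(z)\|=\|\Theta F_g(a)\Theta\|+O(\sqrt r)\le\|F_g(a)\|+O(\sqrt r).$$

Finally, $\mathbf E|a_r(X+\sqrt r\,G)-X|^2\le rd$, and $F_g$ is bounded and continuous. Letting $r\downarrow0$ proves (6).

### B. Proof of Corollary 4.2

Write $T_s$ for $T$, and put $D_s=(I-T_s)/s$. Property (a) gives $D_s\preceq\mathcal L$ as quadratic forms.

For bounded $u$, Bessel's inequality for the functions $1,G_1,\dots,G_d$ gives $(Au)^2+s|\nabla Au|^2\le A(u^2)$. Thus $(I+s\mathcal L)^{1/2}A$ is a contraction, and $T_s=AA^*\preceq(I+s\mathcal L)^{-1}$. Therefore

$$(I+\mathcal L)^{-1}\preceq(I+D_s)^{-1}\preceq\big(I+\mathcal L(I+s\mathcal L)^{-1}\big)^{-1}.$$

The outer operators differ by at most $s$ in operator norm. So $D_s\to\mathcal L$ in the norm resolvent sense as $s\to0$.

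Let $t=306\log(4d/\delta)$ and $s=t/N$, with $N$ even and tending to infinity. Then $T_s^{N/2}\to e^{-t\mathcal L/2}$ in operator norm. For each fixed $M$, Theorem 4.1 and Bessel's inequality give

$$P\Big\{\sum_{i\le M}(T_s^{N/2}e_i)^2\le16\Big\}\ge1-\delta.$$

Let $N\to\infty$, and then $M\to\infty$. We obtain a set $S$ with $P(S)\ge1-\delta$ on which $\sum_i(e^{-t\mathcal L/2}e_i)^2\le16$. For every Borel set $S'\subset S$,

$$\int_{S'}\Pi_\Lambda(x,x)\,P(dx)=\|1_{S'}\Pi_\Lambda\|^2\le e^{t\Lambda}\|1_{S'}e^{-t\mathcal L/2}\|^2\le16e^{t\Lambda}P(S').$$

Hence $\Pi_\Lambda(x,x)\le16e^{t\Lambda}$ almost everywhere on $S$. ■
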